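# Variance Reduction Needs Secret Coins for Near-Optimal Accuracy in High-Dimensional Byzantine-Resilient Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Variance-reduced (VR) methods minimize a strongly convex average of $q$ smooth convex samples with about $q+\sqrt{q\kappa}$ sample gradients, where $\kappa$ is the condition number. Full-batch methods need $q\sqrt\kappa$. Byzantine-resilient VR methods are said to withstand omniscient attackers, yet their analyses require future sample indices to be hidden. This paper proves that the requirement is necessary at near-optimal accuracy in high dimension. Let a fraction $\delta\le1/8$ of $m$ agents be Byzantine, computationally unbounded and aware of the random seed, and let local gradients differ by at most $\zeta$. If $\kappa\ge C/\delta$ and $\varepsilon\ge m^{-1/2}$, every algorithm needs $\Omega(\min\{q\sqrt{\delta\kappa},e^{c\delta/\varepsilon^2}\})$ sample gradients to bring the gradient norm below $\varepsilon\zeta$, even though the reliable data are fixed before the seed is drawn. The same bound holds for the distance to the minimizer if individual samples may be nonconvex. On complete networks, the VR cost is attainable for $\varepsilon\gtrsim\delta$ with secret coins and for $\varepsilon\gtrsim\sqrt\delta$ with a known seed, up to logarithms and a factor $m/\varepsilon^2$. With polylogarithmically many agents and $\kappa=q$, leaking the seed can raise the optimal cost from $\tilde O(q)$ to $\tilde\Theta(q^{3/2})$.

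## I. Introduction

### A. Literature Review

The advantage of VR methods such as SAGA [2] and loopless SVRG [3] comes from randomization. For smooth convex samples with a strongly convex average, deterministic methods need order $q\sqrt\kappa$ sample gradients [4]. Up to logarithms, randomized methods need only $q+\sqrt{q\kappa}$ [5], or $q+q^{3/4}\sqrt\kappa$ when the samples may be nonconvex [6].

Several methods combine VR with Byzantine resilience at a server [7]–[9]. Hu et al. [1] do so for decentralized composite problems. Their framework *Prox-DBRO-VR* uses a norm penalty to make the limiting distance to the solution grow only linearly with the number of Byzantine neighbors. A recent sequel treats gradient sketching and time-varying networks [10]. Known lower bounds concern the limiting error [11], [12] or the statistical cost of Byzantine workers [13].

The role of unpredictable randomness has received less attention. The protocol of [14] generates fresh coins so that attackers cannot foresee audits. In [15], an attacker damages training by controlling the order of the samples. To our knowledge, no earlier lower bound addresses an attacker who only *knows* that order.

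### B. Motivations

The attackers in [1] are described as omniscient. The proofs, however, use the conditional unbiasedness of the gradient estimator. This property can fail when a Byzantine message depends on an index that has not yet been used, as may happen if a seed is fixed in public code or a sampling schedule is published.

One might expect this to be a defect of the analysis. The reliable objective does not depend on the seed, and a Byzantine agent can move the iterates only slightly. We ask whether *any* algorithm keeps both the small error and the small gradient cost sought in [1] once the seed is known.

### C. Contributions

1. Theorem 1 gives a lower bound for all algorithms on all networks, in dimension polynomial in $m,q,\kappa$. For $\kappa\ge C/\delta$ and $m^{-1/2}\le\varepsilon\le c\sqrt{\delta/\log(q\kappa)}$, a computationally unbounded attacker who knows the seed forces $\Omega(q\sqrt{\delta\kappa})$ sample gradients. This holds for the gradient norm with convex samples. It also holds for the distance criterion of [1] when samples may be nonconvex.

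2. Theorem 2 gives upper bounds for composite problems on complete networks. Up to logarithms, a known seed moves the accuracy threshold for VR from $\delta$ to $\sqrt\delta$. Between these thresholds, and for polylogarithmic $m$, the optimal cost is the deterministic one (Corollary 1).

3. With bounded sample noise and exponentially many samples, the cost with a known seed can be superpolynomially larger than with secret coins (Corollary 2). The obstruction therefore also applies to stochastic gradient descent and its momentum variants.

### D. Organization

Section II states the problem, Section III presents the algorithm behind the upper bounds, and Section IV gives the hard instances and the main results. Section V concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Basic Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $[N]=\{1,\dots,N\}$, $[s]_+=\max\{s,0\}$, and $e_u$ for a standard basis vector. The letters $c,C$ denote absolute positive constants. The notation $\tilde O$ hides polynomials in $\log(mq\kappa/\varepsilon)$.

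For a convex $\ell$-Lipschitz function $\varphi$ and a parameter $\Lambda>0$, the Moreau envelope is
$$\operatorname{env}\varphi(x)=\min_{x'}\Big\{\varphi(x')+\tfrac\Lambda2\|x-x'\|^2\Big\}.$$
It is convex and $\Lambda$-smooth, and lies between $\varphi-\ell^2/(2\Lambda)$ and $\varphi$. If $x'$ is the minimizer, called the proximal point, then its gradient at $x$ is $\Lambda(x-x')\in\partial\varphi(x')$. In particular, $\|x-x'\|\le\ell/\Lambda$ [16, Ch. 6].

### B. Problem Statement

There are $m$ agents. A set $\mathcal B$ of at most $\delta m$ of them is Byzantine, where $0<\delta\le1/8$. The reliable agents $\mathcal R$ seek the minimizer $x^*\in\mathbb R^n$ of
$$F=f+g,\qquad f=\frac1{|\mathcal R|}\sum_{i\in\mathcal R}f_i,\qquad f_i=\frac1q\sum_{l=1}^qf_i^l,$$
where $q\ge2$.

**Assumption 1** (Convexity and smoothness). Each $f_i^l$ is $L$-smooth and each $f_i$ is $\mu$-strongly convex, with $\kappa=L/\mu$. The function $g$ is known, closed, proper and convex.

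**Assumption 2** (Heterogeneity and initialization). For all $x$ and all $i,j\in\mathcal R$, $\|\nabla f_i(x)-\nabla f_j(x)\|\le\zeta$. Also, $\|x^*\|\le\zeta/\mu$.

**Assumption 3** (Convex samples, used only where stated). Each $f_i^l$ is convex.

We measure distance and stationarity by
$$\operatorname{err}_D(x)=\frac{\mu\|x-x^*\|}\zeta,\qquad \operatorname{err}_S(x)=\frac{\|\mathcal G(x)\|}\zeta,$$
where $\mathcal G(x)=L\big(x-\operatorname{prox}_{g/L}(x-\nabla f(x)/L)\big)$. If $g=0$, then $\mathcal G=\nabla f$. Nonexpansiveness shows that $\mathcal G$ is $2L$-Lipschitz and that $\|\mathcal G(x)\|\le\|\xi\|$ for every $\xi\in\partial F(x)$.

**Remark 1.** Neither error can be guaranteed below order $\delta$. If $\delta m$ agents hold quadratics whose gradients are shifted by a common vector of norm $\zeta$, no algorithm can tell whether they are reliable. A larger known bound on $\|x^*\|$ would change only logarithms below.

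### C. Algorithms and Adversaries

A *query* $(l,x)$ by agent $i$ returns $f_i^l(x)$ and $\nabla f_i^l(x)$. An algorithm has *cost* $T$ if the agents that obey it make at most $T$ queries in total in every execution. Communication and other computation are free, and query points are arbitrary. The algorithm *reaches accuracy* $\varepsilon$ if, on every instance and under every attack, all reliable outputs have error at most $\varepsilon$ with probability at least $3/4$.

The *seed* $\omega$ consists of all private and shared coins. The reliable data and the set $\mathcal B$ are fixed before $\omega$ is drawn. Both adversaries below are computationally unbounded and know all data and states.

- A *causal* adversary learns each coin when it is used.
- A *seed-aware* adversary knows $\omega$ from the start.

## III. Algorithm Development

### A. Connection to Existing Work

The upper bounds are assembled from known ideas. We replace the explicit step of [1] by an incremental proximal step [17], solved locally. Reports are screened by a majority-ball rule as in [13]. Recursive regularization [18] converts small distance into stationarity.

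On a complete network with fewer than $m/3$ Byzantine agents, broadcast can be implemented [19]. All reliable agents therefore see the same reports and hold the same iterates.

### B. A General Algorithmic Framework

> **Algorithm 1.** *Input:* integers $S,K$, a local solver, and one of the rules *filter* and *pick*.
>
> Set $R_0=0$. For $t=0,\dots,S-1$:
>
> 1. Set $\nu_t=2^t\mu$ and $x_0=0$.
> 2. For $k=0,\dots,K-1$, put $d_k=\zeta/(\nu_t(k+1))$ and
> $$p_i=\arg\min_x\Big\{f_i(x)+g(x)+R_t(x)+\tfrac{\nu_tk}2\|x-x_k\|^2\Big\}.$$
> Agent $i$ *reports* by computing $p_i$ to within $d_k/\sqrt K$ and broadcasting the result.
>    - *Filter:* Every agent reports. Keep each report that has more than $m/2$ reports within distance $3d_k$. Let $x_{k+1}$ be the mean of those kept.
>    - *Pick:* Shared coins select a uniformly random agent. Its report is $x_{k+1}$.
> 3. Set $\hat x_t=x_K$ and $R_{t+1}=R_t+\frac{\nu_t}2\|\cdot-\hat x_t\|^2$.
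>
> *Output:* $\hat x_{S-1}$.

## IV. Complexity Analysis

### A. Hard Instances

The reliable losses will contain exponentially many dormant problems. In each of them, a table decides which samples reveal each of a sequence of hidden directions. A small displacement of the iterate selects the table, so Byzantine agents who know the seed can select one that reveals nothing new to the samples about to be queried. A gate opens only at points carrying contributions from more than half of the groups of agents. This prevents the algorithm from testing agents one at a time.

Hiding the links of a chain in unqueried samples is the method of [4]. Encoding sets of samples by nearly orthogonal vectors follows [20], and the smoothed maximum in Core II follows [21]. The gate and the selection argument make these tools work against randomized algorithms on fixed data.

Fix positive integers $N\le m/2$, $\beta\le N/8$, $J$, $M$ and $p$. Put
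$$w=\frac1{16J},\qquad \Lambda=256J,\qquad g=0.$$
The variable is $x=(a,y)$, where $a=(a_1,\dots,a_N)$ and $y=(y_1,\dots,y_J)$ have blocks in $\mathbb R^p$.

Form $N$ disjoint groups of $G=\lfloor(m-1)/N\rfloor\ge m/(2N)$ agents, none containing agent 1. An instance is specified by:

- a set $B\subset[N]$ of $\beta$ groups, whose members form $\mathcal B$;
- unit *codewords* $c_{k,u}\in\mathbb R^p$, for $k\in[N]$ and $0\le u\le M$, which are *separated*: $\|c_{k,u}-c_{k,u'}\|\ge1$ for $u\ne u'$;
- unit *directions* $v_1,\dots,v_J\in\mathbb R^p$, with $v=(v_1,\dots,v_J)$;
- *tables* $\Theta_1,\dots,\Theta_M\in\mathcal T$, where $\mathcal T$ is the set of binary $q\times J$ matrices with exactly $\lceil q/2\rceil$ ones in each column.

Let $\chi$ be a fixed smooth nondecreasing function that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The bump $\tau(\xi)=1-\chi(16\|\xi\|^2-1)$ is $1$ for $\|\xi\|\le1/4$ and $0$ for $\|\xi\|^2\ge1/8$. Define the gate $\gamma$ and the selectors $\theta=(\theta_1,\dots,\theta_M)$ by
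$$n_u(a)=\sum_{k=1}^N\tau(a_k-c_{k,u}),\qquad \gamma=\chi\Big(\frac4N\sum_{u=0}^Mn_u-2\Big),\qquad \theta_u=\chi\Big(\frac{4n_u}\beta\Big).$$

A reliable agent $i$ in group $k$ has the samples
$$f_i^l(a,y)=\tfrac12\|a\|^2+\tfrac12\|y\|^2+A\,\Phi^l\big(\gamma(a),\theta(a),y/\rho\big)-\lambda\langle c_{k,0},a_k\rangle,\tag{1}$$
where $\lambda=(m-\beta G)/G\le2N$. Agents in no group have no linear term. The linear terms average to $-\langle a^\circ,a\rangle$, where $a_k^\circ=c_{k,0}$ for $k\notin B$ and $a_k^\circ=0$ for $k\in B$.

It remains to choose $A$, $\rho$ and the *core* $\Phi^l(\gamma,\theta,z)$. Write $s_j=\langle v_j,z_j\rangle$, $s_0=1$ and $s_{J+1}=0$. Let $c_0\le1$ be a small absolute constant. Envelopes are taken jointly in all arguments.

**Core I.** Let $A=c_0\beta$ and $\rho=A/\sqrt{NJ}$. Define
$$D_u^l=\sum_{j=1}^J\Theta_u(l,j)[s_{j-1}-s_j-w]_+,\qquad U=\sum_{j=1}^{J+1}\big[[s_j-w]_+-s_{j-1}-w\big]_+,$$
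and $P=2\sqrt J(\|z\|-\sqrt J)$. Put $\Phi^l=\operatorname{env}\varphi^l$, where
$$\varphi^l=\max\Big\{P,\ U+2,\ \max_{u\in[M]}\big(D_u^l+2(\gamma+\theta_u-1)\big)\Big\}.$$

**Core II.** Let $A=c_0N$ and $\rho=\sqrt{A/(2J)}$. Define
$$\varphi(\gamma,z)=\max\Big\{2\max_j\|z_j\|,\ \max_{j\in[J]}(3\gamma-s_j-4jw)\Big\},$$
and let $\varphi_j$ be the same function with $s_j$ replaced by $0$. With $H=\operatorname{env}\varphi$ and $\Delta_j=\tau(s_j/(2w))(\operatorname{env}\varphi_j-H)$, put
$$\Phi^l=H+\sum_{u=1}^M\sum_{j=1}^J\theta_u\Big(1-\frac{q\,\Theta_u(l,j)}{\lceil q/2\rceil}\Big)\Delta_j.$$
The factors in parentheses lie in $[-1,1]$ and sum to zero over $l$. Hence the average of $\Phi^l$ is $H$.

### B. Auxiliary Results

**Lemma 1** (Gate and selectors). For $\sigma\in[-1,1]^M$, let $\Sigma=\sum_u\sigma_u\theta_u$. Then
$$\|\nabla\gamma\|\le\frac C{\sqrt N},\qquad\|\nabla^2\gamma\|\le\frac CN,\qquad\|D\theta\|\le\frac C{\sqrt\beta},$$
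$$|\Sigma|\le\frac{CN}\beta,\qquad\|\nabla\Sigma\|\le\frac{C\sqrt N}\beta,\qquad\|\nabla^2\Sigma\|\le\frac C\beta,$$
where $D\theta$ is the Jacobian. Moreover, $\gamma(a)=1$ if $\|a-a^\circ\|\le\sqrt N/12$.

*Proof:* See Appendix A.

**Lemma 2** (Validity). For small enough $c_0$, both cores give instances satisfying Assumptions 1–2 with $\mu=1/2$, $\zeta=3N$ and $\kappa\le C_1NJ^2/\beta$, where $C_1$ is absolute. In both cases,
$$\|\nabla_af(a,y)-(a-a^\circ)\|\le\sqrt N/40.\tag{2}$$
Core I also satisfies Assumption 3 and $\|\nabla f_i^l-\nabla f_i\|\le CJ\sqrt N$.

*Proof:* See Appendix B.

Call $z$ *$j$-generic* if
$$|\langle v_{j'},z_{j'}\rangle|\le\frac{w\|z\|}{13\sqrt J}\quad\text{for all }j'\ge j.$$
If also $\|z\|\le6\sqrt J$, then $|s_{j'}|<w/2$ for these $j'$.

Given $u$, define the *reduced core* $\hat\Phi_j^l(\gamma,z)$ as follows. Keep only the table $\Theta_u$, replace its columns $j,\dots,J$ and the vectors $v_j,\dots,v_J$ by zero, build the core, and evaluate it with its single selector equal to $1$. It depends only on $v_1,\dots,v_{j-1}$ and the first $j-1$ columns of $\Theta_u$.

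**Lemma 3** (Hiding). For either core:

a) At $\gamma=0$, the value and gradient of $\Phi^l$ do not depend on $\theta\in[0,1]^M$, and $\nabla_\theta\Phi^l=0$.

b) Suppose that $\Theta_u(l,j)=0$ and $\gamma\in[0,1]$. There is a *probe* $z'$, determined by $(\gamma,z)$ and the data of $\hat\Phi_j^l$, with the following property. If $z'$ is $j$-generic, then $\Phi^l(\cdot,e_u,\cdot)$ and $\hat\Phi_j^l$ have the same value and gradient at $(\gamma,z)$.

*Proof:* See Appendix C.

**Lemma 4** (Generic points are inaccurate). Suppose that $y$ is $\lceil J/2\rceil$-generic, and that $\gamma(a)=0$ or $\theta(a)=e_u$ for some $u$. Then $\operatorname{err}_S(a,y)>c_1/\sqrt N$ for Core I and $\operatorname{err}_D(a,y)>c_1/\sqrt N$ for Core II, where $c_1\in(0,1/2]$ is absolute.

*Proof:* See Appendix D.

### C. Main Results

**Theorem 1** (Lower bound with a known seed). There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C/\delta$, $\varepsilon\ge m^{-1/2}$, and
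$$1\le T\le c\min\Big\{q\sqrt{\delta\kappa},\ e^{c\delta/\varepsilon^2}\Big\}.\tag{3}$$
In some dimension polynomial in $m,q,\kappa$, every algorithm of cost $T$, on any network, fails in both of the following ways.

a) On some instance satisfying Assumptions 1–3, a seed-aware adversary forces a reliable output to have $\operatorname{err}_S>\varepsilon$ with probability at least $0.9$. This instance has $\|\nabla f_i^l-\nabla f_i\|=O(\varepsilon\sqrt{\delta\kappa}\,\zeta)$.

b) On some instance satisfying Assumptions 1–2, a seed-aware adversary forces a reliable output to have $\operatorname{err}_D>\varepsilon$ with probability at least $0.9$.

In both cases $g=0$. The Byzantine agents choose a linear term in their own losses once and then obey the algorithm.

*Proof:* See Appendix E.

**Remark 2.** Since the attack only poisons data, a trusted coordinator or signed messages do not help. The theorem also covers algorithms that derive their sample indices from the messages they receive. It does not contradict the guarantees of [1], [7]–[9] against causal adversaries.

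Let $V=q+\sqrt{q\kappa}$ if Assumption 3 holds, and $V=q+q^{3/4}\sqrt\kappa$ otherwise. Let $S=1$ for $\operatorname{err}_D$ and $S=1+\lceil\log_2\kappa\rceil$ for $\operatorname{err}_S$.

**Theorem 2** (Upper bounds). Suppose that Assumptions 1–2 hold, the network is complete, and $0<\varepsilon\le1$. With $K=\lceil1600S^2/\varepsilon^2\rceil$, Algorithm 1 reaches accuracy $\varepsilon$ in each of the following cases.

| | Adversary | Condition | Rule and local solver | Cost |
|---|---|---|---|---|
| a) | causal | $\varepsilon\ge24S\delta$ | filter, VR | $\tilde O(m\varepsilon^{-2}V)$ |
| b) | seed-aware | $\varepsilon\ge24S\delta$ | filter, deterministic | $\tilde O(m\varepsilon^{-2}q\sqrt\kappa)$ |
| c) | seed-aware | $\varepsilon\ge130\sqrt{S^3\delta}$ | pick, VR | $\tilde O(\varepsilon^{-2}V)$ |

*Proof:* See Appendix F.

In the next two corollaries, $b$ is a large integer, $m=b^4$, $\delta=b^{-3}$ and $\varepsilon=b^{-2}$. Thus $\varepsilon=m^{-1/2}$ and $\delta/\varepsilon^2=b$.

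**Corollary 1** (Loss of the VR gain). Let $b=\lceil\log^2q\rceil$ and $\log^7q\le\kappa\le q^{10}$. Consider $\operatorname{err}_S$ under Assumptions 1–3, or $\operatorname{err}_D$ under Assumptions 1–2. On the complete network, the optimal cost of reaching accuracy $\varepsilon$ is $\tilde O(V)$ against causal adversaries and $\tilde\Theta(q\sqrt\kappa)$ against seed-aware adversaries.

*Proof:* For large $q$, we have $\kappa\ge C/\delta$, $e^{cb}\ge q\sqrt\kappa$ and $24S\delta\le\varepsilon$. The quantities $m$, $1/\delta$ and $1/\varepsilon$ are polylogarithmic in $q$. Apply Theorem 1 and Theorem 2a)–b). ∎

**Corollary 2** (Bounded sample noise). Let $\kappa=Cb^3$, with $C$ from Theorem 1, and $q\ge2^b$. Suppose that Assumptions 1–3 hold and $\|\nabla f_i^l-\nabla f_i\|\le\zeta$. On the complete network, the optimal cost of reaching $\operatorname{err}_S\le\varepsilon$ is $b^{O(1)}$ against causal adversaries and at least $e^{\Omega(b)}$ against seed-aware adversaries.

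*Proof:* Theorem 1a) gives the lower bound, since its sample noise is $O(\zeta/b^2)$.

For the upper bound, run the proof of Theorem 2a) with a different local solver: proximal gradient steps of size $1/L$ on batches of $n_0$ fresh samples. The root-mean-square distance $r$ to $p_i$ obeys
$$r^+\le(1-1/\kappa)r+\frac{\zeta}{L\sqrt{n_0}}.$$
By Markov's inequality, $b^{O(1)}$ steps with $n_0=b^{O(1)}$ give the accuracy and failure probability required in Appendix F. ∎

## V. Conclusion

In high dimension, and at accuracies roughly between $\delta$ and $\sqrt\delta$, Byzantine agents who know the seed can remove the benefit of variance reduction without touching the reliable data. The bounds match up to logarithms in the regime of Corollary 1, but their dependence on $m$, $\delta$ and $\varepsilon$ is not tight in general. The attack uses an exponential search, so nothing is claimed for efficient adversaries. The distance criterion with convex samples also remains open.

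## Appendix

### A. Proof of Lemma 1

The bump $\tau$ is nonnegative and has a Hessian bounded independently of $p$. Hence $\|\nabla\tau\|^2\le C\tau$, which gives $\|\nabla n_u\|^2\le Cn_u$ and $\|\nabla^2n_u\|\le C$.

By separation, at most one bump per block is nonzero near any point. The functions $n_u$ therefore depend locally on disjoint sets of blocks, and $\sum_un_u\le N$. The chain rule gives the bounds on $\gamma$.

We also have $\theta_u\le Cn_u/\beta$ and $\|\nabla\theta_u\|^2\le Cn_u/\beta^2$. The derivatives of $\theta_u$ vanish unless $n_u\le\beta/4$, so $\|\nabla\theta_u\|^2\le C/\beta$ and $\|\nabla^2\theta_u\|\le C/\beta$. Disjointness of the blocks gives the bounds on $D\theta$ and $\Sigma$.

If $\|a-a^\circ\|\le\sqrt N/12$, at most $N/9$ blocks have $\|a_k-a_k^\circ\|>1/4$. Then $n_0\ge N-\beta-N/9\ge3N/4$, so $\gamma=1$. ∎

### B. Proof of Lemma 2

Agents differ only in their linear terms, so their gradients differ by at most $\sqrt2\lambda\le3N$.

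We use a composition fact. Let $\Phi$ be convex and $\Lambda$-smooth, and let $W$ be a smooth map with $\|DW\|\le\ell$. Suppose that $\|\nabla^2\langle\xi,W\rangle\|\le\eta$ for every value $\xi$ of $\nabla\Phi$. The product rule shows that $\Phi\circ W$ is $(\Lambda\ell^2+\eta)$-smooth. The gradient inequality for $\Phi$, followed by Taylor's formula for $\langle\xi,W\rangle$, shows that $\Phi\circ W+\frac\eta2\|\cdot\|^2$ is convex.

**Core I.** The partial derivatives of $U$ and $D_u^l$ in each $s_j$ lie in $[-1,1]$. Thus both are convex and $\sqrt J$-Lipschitz, and $\varphi^l$ is convex and $3\sqrt J$-Lipschitz. In every subgradient of $\varphi^l$, the $\gamma$-entry lies in $[0,2]$, and the $\theta$-entries are nonnegative with sum at most $2$.

By Lemma 1, the composition fact applies with $\eta=C/\beta$ and $\ell^2=C/\beta+\rho^{-2}$. For small $c_0$, each sample is therefore $1/2$-strongly convex. Its smoothness constant is
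$$O(J+A\Lambda/\rho^2)=O(NJ^2/\beta).$$
The core term in (1) has $a$-gradient at most $CA/\sqrt\beta\le Cc_0\sqrt N$, which gives (2). Its $y$-gradient is at most $3A\sqrt J/\rho=3J\sqrt N$, which gives the noise bound.

Telescoping gives
$$\sum_{j=1}^{J+1}[s_{j-1}-s_j]_+=1+\sum_{j=1}^{J+1}[s_j-s_{j-1}]_+\le1+U+2(J+1)w.$$
Together with $U(0)=0$, this yields
$$D_u^l\le U+\tfrac54,\qquad0\le U\le\sqrt J\|z\|.\tag{4}$$

The proximal point of $(0,\theta,z)$, for $\theta\in[0,1]^M$, has $\gamma'\le0$ and $\theta_u'\le1$. By (4), all table branches are strictly below $U+2$ there. Consequently:

**(I)** At $\gamma=0$, $\Phi^l$ has the value and gradient of $\operatorname{env}\max\{P,U+2\}$, a function of $z$ alone that is minimized at $0$.

**Core II.** The functions $\varphi$ and $\varphi_j$ are $4$-Lipschitz, so proximal points move by at most $w/4$. Their envelopes near a point are thus determined by their values on the ball of radius $w/2$ around it. Comparing branches on that ball gives two facts. Both remain true when any of the $s_j$ are replaced by $0$.

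**(II)** If $j<j'$ and $|s_j|,|s_{j'}|\le w$ at the center, then branch $j'$ is redundant, since it is at least $4w-3w$ below branch $j$.

**(III)** Suppose that, at the center, either $\gamma=0$, or $\gamma\le1$ and $\max_j\|z_j\|>6$. Then all branches except $2\max_j\|z_j\|$ are redundant.

The average core is $H$, and $\partial_\gamma H\in[0,3]$. The composition fact applies with $\eta=C/N$ and $\ell^2=O(J/N)$. For small $c_0$, it shows that $f_i$ is $1/2$-strongly convex and $O(J^2)$-smooth. Also, $3A\|\nabla\gamma\|\le\sqrt N/40$, which is (2).

By (II), at most one $\Delta_j$ is not identically zero near any given point. Since $|\operatorname{env}\varphi_j-H|\le|s_j|+w/4$, the value, gradient and smoothness constant of $\Delta_j$ are $O(1/J)$, $O(1)$ and $O(J)$. After composition with $(\gamma(a),y/\rho)$, they are $O(1/J)$, $O(\sqrt{J/N})$ and $O(J^2/N)$.

Locally, $f_i^l-f_i=A\Sigma\Delta_j$ with $\Sigma$ as in Lemma 1. Its smoothness constant is at most
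$$O\Big(N\Big[\frac N\beta\cdot\frac{J^2}N+\frac{\sqrt N}\beta\sqrt{\frac JN}+\frac1{\beta J}\Big]\Big)=O(NJ^2/\beta).$$

Finally, $\gamma(0)=0$. By (I) and (III), $\nabla f(0)=(-a^\circ,0)$ for both cores. Hence $\mu\|x^*\|\le\sqrt N\le\zeta$. ∎

### C. Proof of Lemma 3

Part a) follows from (I) and (III).

**Part b), Core I.** Let $\hat\varphi(\gamma,\vartheta,z)$ be the maximum defining the reduced core, where $\vartheta$ is its single selector. Let $(\gamma',\vartheta',z')$ be its proximal point at $(\gamma,1,z)$, and take $z'$ as the probe. Note that $\gamma',\vartheta'\le1$ and that (4) also holds for the reduced functions.

We claim that $\varphi^l=\hat\varphi$ near $(\gamma',\vartheta'e_u,z')$, with $\theta_u$ in the role of $\vartheta$. By (4), the branches of all other tables are strictly inactive there. There are two cases.

- If $\|z'\|>6\sqrt J$, then $P>\sqrt J\|z'\|+13/4$. By (4), both maxima equal $P$ nearby.
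- Otherwise, $|s_{j'}|<w/2$ nearby for all $j'\ge j$. Replacing these values by zero leaves $U$ unchanged. The terms of $D_u^l$ with index above $j$ vanish, and term $j$ has coefficient zero.

This proves the claim. A local minimizer of a convex function is global, so $(\gamma',\vartheta'e_u,z')$ is the proximal point of $\varphi^l$ at $(\gamma,e_u,z)$. The two envelopes therefore have the same value and gradient.

**Part b), Core II.** Take $z'=z$. If $\|z\|>6\sqrt J$, apply (III). Otherwise $|s_{j'}|<w/2$ for all $j'\ge j$, and the following hold nearby.

- By (II), $\Delta_{j'}=0$ for $j'>j$.
- The coefficient of $\Delta_j$ is $1$, and $H+\Delta_j=\operatorname{env}\varphi_j$. By (II), this is the reduced version of $H$.
- Let $j'<j$. If $|s_{j'}|>w$, then $\Delta_{j'}$ and its reduced version both vanish. If $|s_{j'}|\le w$, they coincide, because (II) makes branches $j,\dots,J$ redundant.

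In the reduced core, $\Delta_{j'}\equiv0$ for $j'\ge j$. The two cores thus agree near $(\gamma,z)$. ∎

### D. Proof of Lemma 4

Write $z=y/\rho$.

**Core I.** If $\|a-a^\circ\|>\sqrt N/12$, then (2) gives $\|\nabla f\|>\sqrt N/20$. Otherwise $\gamma(a)=1$, and hence $\theta(a)=e_u$. Consider the convex function
$$\Psi(z)=\frac{\rho^2}2\|z\|^2+\frac Aq\sum_l\Phi^l(1,e_u,z).$$
We have $\varphi^l(1,e_u,v)=2$ and $\rho^2J=A^2/N\le A/8$, so $\Psi(v)\le A(2+1/16)$. Also, $\Phi^l\ge\varphi^l-1/50$.

Suppose that $\|z\|\le6\sqrt J$. Then $|s_J|<1/32$, and
$$\frac1q\sum_lD_u^l\ge\frac12(1-s_J-Jw)\ge\frac{29}{64}.$$
Since $\varphi^l\ge D_u^l+2$, we get $\Psi(z)-\Psi(v)\ge A/4$, while $\|z-v\|\le7\sqrt J$.

Suppose instead that $\|z\|>6\sqrt J$. Since $\varphi^l\ge P$,
$$\Psi(z)-\Psi(v)\ge A(2\sqrt J\|z\|-2J-3)\ge A\sqrt J\|z\|,$$
while $\|z-v\|\le2\|z\|$.

In both cases, convexity gives $\|\nabla\Psi(z)\|\ge A/(28\sqrt J)$. Hence $\|\nabla_yf\|\ge\sqrt N/28$. Therefore $\operatorname{err}_S\ge1/(84\sqrt N)$ in all cases.

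**Core II.** Write $x^*=(a^*,\rho z^*)$. By (2) and Lemma 1, $\gamma(a^*)=1$. Thus $z^*$ minimizes $\|z\|^2/(4J)+H(1,z)$, which is at most $9/4$ at $v$. It follows that $\varphi(1,z^*)\le9/4+1/32$. In particular,
$$\langle v_j,z_j^*\rangle\ge15/32\quad\text{for all }j,\qquad\|z^*\|\le2\sqrt J.$$

If $\|z\|\le6\sqrt J$, then $|s_j|<1/32$ for at least $J/2$ indices, so $\|z-z^*\|\ge\frac7{16}\sqrt{J/2}$. Otherwise $\|z-z^*\|\ge4\sqrt J$. Hence
$$\|x-x^*\|\ge\rho\sqrt J/4=\tfrac14\sqrt{c_0N/2}.$$
Multiplying by $\mu/\zeta=1/(6N)$ completes the proof. ∎

### E. Proof of Theorem 1

**Parameters.** By rescaling, we may use the values of $\mu$ and $\zeta$ in Lemma 2. Set
$$N=\lfloor c_1^2/\varepsilon^2\rfloor,\qquad\beta=\lfloor\delta N\rfloor,\qquad J=\big\lfloor\sqrt{\delta\kappa/(2C_1)}\big\rfloor,\qquad M=4|\mathcal T|.$$
Then $N\le m/2$, and $J\ge1$ if $C\ge2C_1$.

For small $c$, condition (3) forces $\delta/\varepsilon^2$ to be large. Thus $\beta\ge1$ and $\beta\ge\delta N/2\ge c_1^2\delta/(4\varepsilon^2)$. The instances have condition number at most $\kappa$ and $\beta G\le\delta m$ Byzantine agents. Decreasing $c$ if necessary, (3) gives
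$$T\le\lceil J/2\rceil\lfloor q/2\rfloor,\qquad T\le e^{\beta/8}/40.$$

Draw $B$, the codewords, the directions and the tables uniformly and independently of each other and of $\omega$. Separation is checked below.

**Attacks.** In attack $u\in[M]$, each Byzantine agent in group $k$ obeys the algorithm on the data (1), with $c_{k,u}$ in its linear term. The linear terms of the groups then use the tuple $c^{(u)}$, where $c^{(u)}_k=c_{k,u}$ for $k\in B$ and $c^{(u)}_k=c_{k,0}$ otherwise.

All agents obey the algorithm. We may therefore regard the network as one procedure that makes $T$ successive queries and returns the output of agent 1.

**Ideal runs.** For a tuple $\bar c$ of $N$ unit vectors, run this procedure against the following oracle, which builds a table as it goes. Split the queries into phases of length $\lfloor q/2\rfloor$. In phase $j$, answer according to (1), using $\bar c$ in the linear terms and replacing the core by
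$$\hat\Phi_j^l\big(\hat\gamma(a),y/\rho\big),\qquad\hat\gamma(a)=\chi\Big(\frac4N\sum_k\tau(a_k-\bar c_k)-2\Big).$$
This uses only the first $j-1$ columns of the table. At the end of phase $j$, fill column $j$ by placing ones at the first $\lceil q/2\rceil$ sample indices not queried in that phase. Fill unused columns in a fixed way. Call the resulting table $\Theta^*(\omega,v,\bar c)$.

**Choice of attack.** The adversary uses the least $u^*\in[M]$ such that
$$\Theta_{u^*}=\Theta^*(\omega,v,c^{(u^*)}).\tag{5}$$
Let $Z$ consist of $\omega$, $v$, $B$ and the codewords. Ideal runs do not use $\Theta_1,\dots,\Theta_M$. Given $Z$, the equalities (5) for different indices are therefore independent, each with probability $1/|\mathcal T|$. Hence $u^*$ exists except with probability at most $e^{-4}<0.02$, and it is independent of $Z$.

**Bad events.** Fix $u$ and consider the ideal run with $c^{(u)}$. Its queries and output comprise at most $2T$ points. Let $\mathcal E_u$ be the event that one of the following occurs.

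1. At one of these points, a block $a_k$ is within distance $1/2$ of a codeword of block $k$ other than $c_k^{(u)}$.
2. At one of these points, $\hat\gamma(a)>0$ but $\sum_{k\in B}\tau(a_k-c_k^{(u)})<\beta/4$.
3. The probe of some query in phase $j$ is not $j$-generic, or the $y$-part of the output is not $\lceil J/2\rceil$-generic.

The triple $(\omega,v,c^{(u)})$, and hence the ideal run, is independent of $B$. If $\hat\gamma(a)>0$, the $N$ numbers $\tau(a_k-c_k^{(u)})\in[0,1]$ have mean above $1/2$. By Hoeffding's inequality for sampling without replacement [22], $\beta$ of them sum to less than $\beta/4$ with probability at most $e^{-\beta/8}$. Event 2 thus has probability at most $2Te^{-\beta/8}\le0.05$.

For a uniform unit vector $\xi\in\mathbb R^p$ and a fixed unit vector $e$, we have $\Pr(|\langle\xi,e\rangle|>s)\le2e^{-ps^2/2}$. Given $B$, the unused codewords are independent of the ideal run. Event 1 and failure of separation therefore have total probability at most
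$$2N(M+1)(M+1+2T)e^{-p/8}.$$

Probes in phase $j$ are independent of $v_j,\dots,v_J$. The same holds for the output with $j=\lceil J/2\rceil$. Event 3 thus has probability at most
$$4TJe^{-pw^2/(338J)}.$$

Since $M\le4\cdot2^{qJ}$, some $p$ polynomial in $m,q,\kappa$ makes the last two bounds sum to at most $0.03$. Each $\mathcal E_u$ is determined by $Z$, and $u^*$ is independent of $Z$. So, with probability at least $0.9$, the codewords are separated, $u^*$ exists, and $\mathcal E_{u^*}$ does not occur.

**The real run equals the ideal run.** Work on this event, write $u=u^*$, and argue by induction on the queries. Consider a query of sample $l$ at $(a,y)$ in phase $j$.

- Since event 1 fails, $\gamma=\hat\gamma$ near $a$, and all selectors other than $\theta_u$ vanish near $a$.
- Since event 2 fails, either $\gamma(a)=0$ or $\theta(a)=e_u$. In the second case $D\theta(a)=0$, because $\theta_u$ is at its maximum.
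- By (5), $\Theta_u(l,j)=0$, and the earlier columns of $\Theta_u$ are those used by the ideal oracle.

Since event 3 fails, Lemma 3 and the chain rule show that the real and ideal answers coincide.

The real output is therefore the ideal output, and it satisfies the hypotheses of Lemma 4. Its error exceeds $c_1/\sqrt N\ge\varepsilon$.

By Fubini's theorem, some fixed choice of $B$, separated codewords, directions and tables gives this conclusion with probability at least $0.9$ over $\omega$. Core I proves a), with the noise bound from Lemma 2. Core II proves b). ∎

### F. Proof of Theorem 2

We first analyze the process in which each inaccurate local solve is replaced by an exact one.

**One stage.** Write $\nu=\nu_t$, and let $x_t^*$ minimize $F+R_t$. Each $f_i+g+R_t$ is $\nu$-strongly convex and has the subgradient $\psi_i=\nabla f_i(x_t^*)-\nabla f(x_t^*)$ at $x_t^*$. These vectors have norm at most $\zeta$ and mean zero over $\mathcal R$. Strong convexity of the subproblem gives
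$$(k+1)\nu\|p_i-x_t^*\|\le\|\psi_i-k\nu(x_k-x_t^*)\|.\tag{6}$$
Put $r_k=k\nu\|x_k-x_t^*\|/\zeta$. The mean square over $i\in\mathcal R$ of the right side of (6) is at most $\zeta^2(r_k^2+1)$.

Two reliable subproblems differ by a $\zeta$-Lipschitz function, so their minimizers are within $d_k$ of each other. The filter therefore keeps every reliable report. A kept Byzantine report is within $3d_k$ of a reliable report, and hence within $6d_k$ of the mean of the reliable reports. With $\eta=K^{-1/2}+6\delta$, this gives
$$r_{k+1}\le\sqrt{r_k^2+1}+\eta.$$
Induction yields $r_k\le\sqrt k+k\eta$. Thus $\epsilon_t=\|\hat x_t-x_t^*\|$ satisfies
$$\nu_t\epsilon_t\le(2K^{-1/2}+6\delta)\zeta.\tag{7}$$

For the pick rule, condition on all $SK$ picks being reliable. In case c), this fails with probability at most $SK\delta\le0.1$. The picks are then independent and uniform on $\mathcal R$, and the adversary has no influence. The same recursion holds for $(\mathbb Er_k^2)^{1/2}$ with $\eta=K^{-1/2}$. Hence (7) holds in expectation without the term $6\delta$.

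**Stationarity.** The point $x_{t+1}^*$ is the image of $\hat x_t$ under the proximal map of $(F+R_t)/\nu_t$. By firm nonexpansiveness, it is within $\epsilon_t$ of both $\hat x_t$ and $x_t^*$.

Put $h=S-1$. For $t<h$, it follows that $\|x_h^*-\hat x_t\|\le\sum_{t\le t'<h}\epsilon_{t'}$. Since $-\nabla R_h(x_h^*)\in\partial F(x_h^*)$ and $\nu_h\ge L$,
$$\|\mathcal G(\hat x_h)\|\le\sum_{t<h}\nu_t\|x_h^*-\hat x_t\|+2L\epsilon_h\le2\sum_{t\le h}\nu_t\epsilon_t.$$

For either criterion, the filter rule therefore has error at most $4S/\sqrt K+12S\delta\le\varepsilon$. The pick rule has conditional expected error at most $4S/\sqrt K\le\varepsilon/10$, so its error exceeds $\varepsilon$ with conditional probability at most $0.1$.

**Local solves.** Under either rule, (6) also gives $r_{k+1}\le r_k+3$. Hence $\|p_i-x_t^*\|\le3\zeta/\nu_t$ and $\|x_t^*-x^*\|\le6\zeta/\mu$, so $\|p_i\|\le10\zeta/\mu$. Treat $g$ and the added quadratics as the proximal term. One proximal gradient step from $0$ then leaves an optimality gap of at most $L\|p_i\|^2/2$.

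We use the following published bounds for a $\mu$-strongly convex average of $q$ functions that are $L$-smooth, plus a convex proximal term. The expected optimality gap can be reduced by a factor $\Gamma\ge2$ with

- $\tilde O((q+\sqrt{q\kappa})\log\Gamma)$ queries if the samples are convex [5];
- $\tilde O((q+q^{3/4}\sqrt\kappa)\log\Gamma)$ queries in general [6];
- $\tilde O(q\sqrt\kappa\log\Gamma)$ queries deterministically [23].

In cases a) and c), each subproblem is independent of the coins used to solve it. Since $d_k\ge\zeta/(2LK)$, Markov's inequality shows that some $\Gamma$ polynomial in $m,\kappa,K$ makes each solve fail with probability at most $1/(20mSK)$. In case b), no solve fails.

The actual and modified processes thus agree except with probability $0.05$, and the total failure probability is at most $1/4$. The filter rule uses at most $mSK$ solves and the pick rule at most $SK$, which gives the stated costs. ∎
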